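# Stein Discrepancy Descent with Exponential Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Stein Discrepancy (KSD) Descent samples from an unnormalized density $\pi$ by minimizing an explicit pairwise loss. With the usual Stein kernels it has spurious limits, and exponential decay fails even near equilibrium. We overcome both obstructions with a new closed-form kernel, which evaluates the target at the midpoint of each pair of particles. It satisfies an exact Stein identity, and its integral operator lies between two resolvents of the Langevin generator. For smooth targets with bounded score on $\mathbb R^d$ or on the torus, a Poincaré inequality then suffices for global exponential convergence of the gradient flow in relative entropy. The rate can be made arbitrarily close to the spectral gap of $\pi$. Targets with Gaussian tails are covered by a change of variables. On the torus we also analyze the finite-particle algorithm. Gradient descent on $N$ particles, with a step size independent of $N$, reaches the optimal Wasserstein error $N^{-1/d}$ in $O(\log N)$ iterations and keeps it at all later times.

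## 1 Introduction

Bayesian computation requires approximating a distribution $\pi$ whose density is known up to a constant. Korba et al. (2021) proposed to do this by minimizing

$$\mathcal F(\mu)=\frac12\iint k_\pi(x,y)\,d\mu(x)\,d\mu(y)$$

over the positions of the atoms of $\mu$. Here $k_\pi$ is a Stein kernel: it is positive semi-definite and integrates to zero against $\pi$. Unlike Stein Variational Gradient Descent (SVGD; Liu and Wang, 2016), this method comes with a loss that can be evaluated and passed to an optimizer.

Their analysis also found two obstructions. The flow can stop far from $\pi$. Moreover, the Hessian of $\mathcal F$ at $\pi$ is not coercive when the score is Lipschitz, the Langevin generator $\mathcal L_\pi$ has discrete spectrum, and the kernel has an integrable diagonal (their Theorem 7). They observed that LAWGD (Chewi et al., 2020) has the same update rule and does converge exponentially. Its kernel, however, is the Green function of $\mathcal L_\pi$, which is not available. This leaves a basic question: *is there an explicit Stein kernel for which the descent converges globally and exponentially fast?*

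We show that there is. Let $G$ be the Laplace density with Fourier transform $(1+h^2|\xi|^2)^{-1}$, and set

$$\kappa(x,y)=\frac{\big(\pi-\tfrac{h^2}{4}\Delta\pi\big)\big(\tfrac{x+y}{2}\big)\;G(x-y)}{\pi(x)\,\pi(y)}.\tag{1}$$

We call $\kappa$ the *midpoint kernel*. Our Stein kernel is $\kappa-1$, and the additive constant does not affect the descent. Multiplying $\pi$ by $Z$ divides $\kappa$ by $Z$, so the unknown normalization only rescales time.

**Related works.** Exponential convergence is known for the Maximum Mean Discrepancy (MMD) flow with the Coulomb kernel on compact domains (Boufadène and Vialard, 2023; Chizat et al., 2026a). Lee and Ghosal (2026) study its particle approximation uniformly in time. That flow needs the Coulomb potential of the normalized target. For unnormalized targets, Carrillo et al. (2024) proved exponential convergence of mean-field SVGD with weighted singular kernels; see also Chizat et al. (2026b). The finite-particle rates of Banerjee et al. (2025) and He et al. (2026) for SVGD and its regularization are polynomial and concern time averages. Tian et al. (2026) obtain exponential decay for a regularized KSD flow, up to a residual that is quantified under a source condition on the trajectory.

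**Contributions.** We prove three results, none of which assumes log-concavity.

1. The integral operator of $\kappa$ is spectrally equivalent to $(I+h^2\mathcal L_\pi)^{-1}$, with constants close to one (Theorem 4). In particular, exponential decay near equilibrium holds under a Poincaré inequality.
2. From every initial law with finite $\chi^2$ divergence, the gradient flow exists and satisfies $\mathrm{KL}(\mu_t|\pi)\le (e^{\lambda_ht}-1)^{-1}$. The rate $\lambda_h$ tends to the spectral gap as $h\to0$, and there is no bias at fixed $h$ (Theorem 6).
3. On the torus, gradient descent on $N$ particles started from a grid satisfies, at every iteration $n$,
$$W_2(\mu_n,\pi)\le C\big(e^{-\lambda_h\tau n/3}+N^{-1/d}\big),$$
with a step size $\tau$ independent of $N$. It also attains the optimal quadrature rate in Sobolev spaces (Theorem 9).

To our knowledge, the last result is the first proof of global linear convergence to optimal accuracy for the descent of an explicit pairwise loss built from an unnormalized density.

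Section 2 fixes notation, Section 3 defines the method, and Section 4 states the guarantees. The remaining proofs are in Appendix A.

## 2 Background

### 2.1 Notations

The state space $\mathcal X$ is $\mathbb R^d$ or a flat torus $\mathbb R^d/R\mathbb Z^d$. We identify measures with their densities, and functions on the torus with periodic functions. In integrals against $G(x-y)$ or $\nabla G(x-y)$, the variable $x$ ranges over $\mathcal X$ and $y$ over $\mathbb R^d$. On the torus, this amounts to summing (1) over the translates of $y$. We write $m=(x+y)/2$, $z=x-y$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$.

The score is $s=\nabla\log\pi$, and $\operatorname{div}_\pi v=\operatorname{div}v+s\cdot v$. The norm and inner product of $L^2(\pi)$ are $\|\cdot\|_\pi$ and $\langle\cdot,\cdot\rangle_\pi$. The operator $\mathcal L_\pi=-\operatorname{div}_\pi\nabla$ is the nonnegative self-adjoint operator of the form $\|\nabla f\|_\pi^2$ on $H^1(\pi)$. Unweighted Sobolev norms are $\|f\|_{H^k}=\|(1-\Delta)^{k/2}f\|_{L^2}$.

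### 2.2 Lyapunov analysis

Let $T$ be the integral operator on $L^2(\pi)$ of a symmetric kernel. The Wasserstein gradient flow of the associated quadratic loss moves $\mu_t=u_t\pi$ with velocity $-\nabla Tu_t$. Formally,

$$\frac{d}{dt}\mathrm{KL}(\mu_t|\pi)=-\mathcal D(u_t),\qquad \mathcal D(u):=\langle u,\mathcal L_\pi Tu\rangle_\pi.\tag{2}$$

LAWGD takes $T=\mathcal L_\pi^{-1}$, so that $\mathcal D(u)=\mathrm{Var}_\pi(u)=\chi^2(\mu|\pi)$. A general Stein kernel does not commute with $\mathcal L_\pi$, and $\mathcal D$ need not have a sign. For the midpoint kernel, $\mathcal D$ turns out to be the Dirichlet form of a jump process.

## 3 Sampling as optimization of the midpoint discrepancy

### 3.1 The midpoint kernel

We use two assumptions on the target.

- **(A₁)** The density $\pi$ is smooth and positive, and $\nabla^k\pi/\pi$ is bounded for every $k$. We fix $b>0$ such that $\|\nabla^k\pi\|_{\rm op}\le b^k\pi$ for $1\le k\le4$.
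- **(A₂)** There is $\lambda>0$ such that $\lambda\,\mathrm{Var}_\pi(f)\le\|\nabla f\|_\pi^2$ for all $f\in H^1(\pi)$.

Both hold for every smooth positive density on the torus, and for finite mixtures of smoothed Laplace distributions on $\mathbb R^d$. Gaussian tails reduce to this setting.

**Lemma 1.** Let $\pi\propto e^{-V}$ on $\mathbb R^d$. Assume that the derivatives of $V$ of every order $k\ge2$ are bounded, and that $x\cdot\nabla V(x)\ge c|x|^2-C$ for some $c>0$. Then the pullback of $\pi$ by the diffeomorphism $\Psi(y)=\langle y\rangle^{-1/2}y$ satisfies (A₁) and (A₂).

This covers Gaussian mixtures with a common covariance and logistic regression with a Gaussian prior. One runs the flow in the variable $y$ and maps the result by $\Psi$, which preserves KL.

From now on (A₁) is in force, and the bandwidth $h$ satisfies

$$\eta:=2hb\sqrt d\le\tfrac12.\tag{3}$$

The density $G$ solves $(1-h^2\Delta)G=\delta_0$. It is a scale mixture of centered Gaussians, proportional to $|z|^{1-d/2}K_{d/2-1}(|z|/h)$, where $K_\nu$ is the modified Bessel function. Define

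$$\rho=\pi-\tfrac{h^2}4\Delta\pi=\theta\pi,\qquad \theta=1-\tfrac{h^2}4\big(|s|^2+\operatorname{div}s\big).$$

By (3), $|\theta-1|\le1/64$. The integral operator of $\kappa$ is

$$Tu(x)=\frac1{\pi(x)}\int\rho(m)G(z)u(y)\,dy .$$

**Proposition 2.** The operator $T$ is a self-adjoint Markov operator on $L^2(\pi)$. In particular, $\int(\kappa(x,y)-1)\,d\pi(y)=0$.

*Proof.* Let $M\sim\rho$ and $W\sim G$ be independent. The pair $(M+W/2,\,M-W/2)$ has the symmetric density $\rho(m)G(z)$. Each marginal has Fourier transform $\hat\rho(\xi)\hat G(\xi/2)=\hat\pi(\xi)$. ∎

The construction combines the exchangeable pairs of Stein (1986) with the classical fact that Laplace noise is deconvolved by a differential operator. It is also tied to the Langevin Stein kernel

$$k_\pi(x,y)=\frac{\nabla_x\cdot\nabla_y\,[\pi(x)\pi(y)k(x,y)]}{\pi(x)\pi(y)}.$$

Indeed, $\nabla_x\cdot\nabla_y=\frac14\Delta_m-\Delta_z$. So $\kappa=k_\pi$ off the diagonal, for the negative base function $k(x,y)=-h^2\pi(m)G(z)/(\pi(x)\pi(y))$.

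### 3.2 Continuous time dynamics

For $\mu=u\pi$ with $u\in L^2(\pi)$, our loss is

$$\mathcal F(\mu)=\frac12\iint(\kappa-1)\,d\mu\,d\mu=\frac12\langle u-1,T(u-1)\rangle_\pi .$$

Its Wasserstein gradient flow is

$$\partial_t\mu_t+\operatorname{div}(\mu_tv_t)=0,\qquad v_t=-\nabla Tu_t.\tag{4}$$

**Definition 1.** A *solution* of (4) is a weakly continuous curve of probability measures $\mu_t=u_t\pi$, with $u\in L^2_{\rm loc}([0,\infty);L^2(\pi))$, that satisfies (4) in the sense of distributions.

### 3.3 Discrete time and discrete measures

The kernel $\kappa$ has a Coulomb singularity, which we smooth in order to use particles. Fix an integer $p\ge3$ with $p>d/2+1$. Let $\kappa_\varepsilon$ be the kernel (1) with $G$ replaced by the inverse Fourier transform of

$$g_\varepsilon(\xi)=\frac1{(1+h^2|\xi|^2)(1+|\varepsilon\xi|^{2p})}.$$

This radial function does not depend on the target. The particle loss is $\frac1{2N^2}\sum_{i,j}\kappa_\varepsilon(x^i,x^j)$.

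> **Algorithm 1 (Midpoint Stein Descent).**
> **Input:** particles $(x_0^i)_{i\le N}$, step size $\tau$, smoothing scale $\varepsilon$.
> For $n=0,1,\dots$, update
> $$x^i_{n+1}=x^i_n-\frac\tau N\sum_{j=1}^N\nabla_1\kappa_\varepsilon(x_n^i,x_n^j).$$
> **Return:** $\mu_n=\frac1N\sum_i\delta_{x_n^i}$.

Up to the scaling of the step, this is the gradient descent of Korba et al. (2021) with a different kernel. We write $\|\sigma\|_\varepsilon^2=\iint\kappa_\varepsilon\,d\sigma\,d\sigma$. Lemma 10 shows that this is a squared norm on the torus for small $\varepsilon$.

### 3.4 Related work

The closest losses are the mollified interaction energy of Li et al. (2023), with kernel $\phi_h(x-y)/\sqrt{\pi(x)\pi(y)}$, and the blob energy of Craig et al. (2023). Both approximate the $\chi^2$ divergence and recover $\pi$ as the bandwidth vanishes. The correction in (1) makes $\pi$ the exact minimizer at fixed $h$ and gives (2) a sign.

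Exponential weights and kernels with quadratic Fourier decay already appear for SVGD in Duncan et al. (2023) and Carrillo et al. (2024). In the latter work, $\pi$ is bounded by a multiple of a Gaussian density, and the rate depends on that multiple. The Coulomb MMD rate of Chizat et al. (2026a) is given by a lower bound on the densities. Our rate depends only on $\lambda$, $h$ and $\eta$.

Using KL as a Lyapunov function for a quadratic loss follows Chewi et al. (2020), as does the way we remove the dependence on the initial law. Lin and Rigollet (2026) also use an entropy method for interaction energies. Our particle analysis combines a modulated energy (Serfaty, 2020) with the high-order smoothing and grid initialization of blob methods (Beale and Majda, 1982; Craig and Bertozzi, 2016).

## 4 Theoretical properties of the descent

### 4.1 Convexity near equilibrium

Set $a_\pm=(1\pm\eta)/h^2$. The main computation compares $\mathcal D$ with the Dirichlet form of the Markov chain $T$.

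**Proposition 3.** The operators $\nabla T$ and $\mathcal L_\pi T$ are bounded on $L^2(\pi)$. For every $u\in L^2(\pi)$,

$$a_-\langle u,(I-T)u\rangle_\pi\le\mathcal D(u)\le a_+\langle u,(I-T)u\rangle_\pi.\tag{5}$$

Integrating (5) along the Langevin semigroup determines $T$ up to constants.

**Theorem 4.** As quadratic forms on $L^2(\pi)$,

$$\Big(I+\frac{h^2}{1-\eta}\mathcal L_\pi\Big)^{-1}\preceq T\preceq\Big(I+\frac{h^2}{1+\eta}\mathcal L_\pi\Big)^{-1}.\tag{6}$$

In particular, $\kappa-1$ is positive semi-definite on $L^2(\pi)$. Under (A₂),

$$\mathcal D(u)\ge\lambda_h\mathrm{Var}_\pi(u),\qquad\lambda_h:=\frac{(1-\eta)\lambda}{1+\eta+h^2\lambda}.\tag{7}$$

Thus $\lambda_h\ge\lambda/4$ when $h^2\lambda\le1/2$, and $\lambda_h\to\lambda$ as $h\to0$.

**Corollary 5.** (i) Under (A₂), exponential decay near equilibrium holds in the sense of Korba et al. (2021, Definition 2). That is, for all $\psi\in C_c^\infty(\mathcal X)$,

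$$\frac{d^2}{dt^2}\Big|_{t=0}\mathcal F\big((I+t\nabla\psi)_\#\pi\big)\ge\lambda_h\|\nabla\psi\|_\pi^2 .$$

(ii) Without (A₂), every $\mu$ with $\chi^2(\mu|\pi)<\infty$ and every $f\in H^1(\pi)$ satisfy

$$\Big|\int f\,d(\mu-\pi)\Big|^2\le2\mathcal F(\mu)\big(\mathrm{Var}_\pi(f)+2h^2\|\nabla f\|_\pi^2\big).$$

Part (i) is consistent with their impossibility theorem, since $\int\kappa(x,x)\,d\pi(x)=\infty$ on $\mathbb R^d$. Part (ii) contains no isoperimetric constant. Taking for $f$ a smoothed indicator of a mode shows that $\mathcal F$ detects wrong mixture weights, however far apart the modes are.

### 4.2 Global convergence of the flow

**Theorem 6.** Let $\mathcal X$ be $\mathbb R^d$ or a torus, and assume (A₁), (A₂) and (3). For every $\mu_0$ with $\chi^2(\mu_0|\pi)<\infty$, equation (4) has a solution starting from $\mu_0$. Every such solution satisfies

$$\mathrm{KL}(\mu_t|\pi)\le\min\Big\{e^{-\lambda_ht}\,\mathrm{KL}(\mu_0|\pi),\ \frac1{e^{\lambda_ht}-1}\Big\}\qquad\text{for all }t>0.$$

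The initial law may be any nondegenerate Gaussian. It may also have a bounded density supported in a small ball, for instance around one mode or a saddle point.

### 4.3 Convergence of the particle algorithm

In this section $\mathcal X=\mathbb R^d/\mathbb Z^d$, and $\nu_0$ is a smooth positive probability density. Constants may depend on $d,\pi,h,p,\nu_0$, but not on $N,\varepsilon,n,\tau$. We first discretize time only:

$$\nu_n=u_n\pi,\qquad v_n=-\nabla Tu_n,\qquad\nu_{n+1}=(I+\tau v_n)_\#\nu_n.\tag{8}$$

**Proposition 7.** There is $\tau_0>0$ such that, for $\tau\le\tau_0$, the scheme (8) is well defined and satisfies, for all $n$ and $k$,

$$C^{-1}\le u_n\le C,\qquad\|u_n-1\|_{H^k}\le C_ke^{-\lambda_h\tau n/3}.$$

The particles follow this scheme uniformly in time.

**Theorem 8.** There are $\tau_0,\varepsilon_0,c_0>0$ with the following property. Let $\tau\le\tau_0$ and $\varepsilon\le\varepsilon_0$, and suppose that

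$$\delta:=\|\mu_0-\nu_0\|_\varepsilon+\varepsilon^{2p-1}\le c_0\,\varepsilon^{1+d/2}.$$

Then Algorithm 1 satisfies $\sup_{n\ge0}\|\mu_n-\nu_n\|_\varepsilon\le C\delta$.

For independent draws from $\nu_0$, Lemma 10 gives $\mathbb E\|\mu_0-\nu_0\|_\varepsilon^2\le C\varepsilon^{-d}/N$. So the hypothesis holds with high probability when $N\varepsilon^{2d+2}$ is large. A grid gives a fully deterministic method with optimal accuracy.

**Theorem 9.** Let $\pi$ be any smooth positive density on the torus, and let $h$ satisfy (3). Start Algorithm 1 from the regular grid with $N$ points, and take $\varepsilon=N^{-1/(2d)}$. There are $\tau_0,N_0,C$ such that, for all $\tau\le\tau_0$, $N\ge N_0$ and $n\ge0$,

$$W_2(\mu_n,\pi)\le C\big(e^{-\lambda_h\tau n/3}+N^{-1/d}\big).$$

Moreover, for every $\gamma$ with $d/2<\gamma\le1+p/2$,

$$\sup_{\|f\|_{H^\gamma}\le1}\Big|\frac1N\sum_{i=1}^Nf(x_n^i)-\int f\,d\pi\Big|\le C_\gamma\big(e^{-\lambda_h\tau n/3}+N^{-\gamma/d}\big).$$

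No measure with $N$ atoms improves on either power of $N$ (Graf and Luschgy, 2000; Novak, 1988). Both are reached after $O(\log N)$ iterations, and any $\gamma>d/2$ is allowed by taking $p$ large.

**Discussion.** The failures of KSD Descent can be avoided by changing the kernel, while keeping an explicit pairwise loss. The price is that each iteration evaluates the unnormalized density, and derivatives of order up to three, at $O(N^2)$ midpoints. Our particle results are restricted to the torus. Their constants and step-size threshold are not explicit and may depend badly on the dimension. We have not tested the method numerically. Particle rates on $\mathbb R^d$ and uniqueness in Definition 1 are left open.

## A Proofs

### A.1 Proof of Lemma 1

The pullback has potential $\tilde V=V\circ\Psi-\log\det\nabla\Psi$. Put $\omega(y)=1-|y|^2/(2\langle y\rangle^2)\in[\frac12,1]$. Then $\det\nabla\Psi=\langle y\rangle^{-d/2}\omega$ and $\nabla\Psi(y)y=\omega(y)\Psi(y)$.

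We have $|\nabla^k\Psi|\le C_k\langle y\rangle^{1/2-k}$ and $|\nabla V\circ\Psi|\le C\langle y\rangle^{1/2}$. By the chain rule, every derivative of $\tilde V$ of positive order is bounded. This gives (A₁).

Furthermore, $y\cdot\nabla\tilde V\ge\frac c2|\Psi|^2-C'\ge\frac c2|y|-C''$. A bound $y\cdot\nabla\tilde V\ge c'|y|$ outside a ball implies a Poincaré inequality (Bakry et al., 2008). ∎

### A.2 Proof of Proposition 3

**Bounds on $G$.** We first show that

$$|\nabla\log G(z)|\le\frac1h+\frac{d-1}{|z|}.\tag{9}$$

As a function of $r=|z|$, the ratio $y=-G'/G$ is positive and solves $y'=y^2-(d-1)y/r-h^{-2}$. Suppose that $y(r_0)>1/h+(d-1)/r_0$. Comparison with the equation whose coefficient is frozen at $r_0$ shows that $y$ blows up at a finite radius. This is impossible, since $G$ is smooth and positive away from zero.

Next let $\Gamma(z)=e^{b|z|/2}(G+|\nabla G|)(z)$. This function is $O(|z|^{1-d})$ near zero. Since $1/h\ge4b$, it is $O(e^{-3b|z|})$ at infinity. In particular it is integrable.

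**The operator $J=-\mathcal L_\pi T$.** For any $f$, we have $-\pi\mathcal L_\pi(f/\pi)=\Delta f-s\cdot\nabla f-f\operatorname{div}s$. Apply this to $f=\pi Tu$ with $u\in C_c^\infty$, and use $\Delta G=h^{-2}(G-\delta_0)$. This gives

$$\pi(x)Ju(x)=-h^{-2}\rho(x)u(x)+\int j(x,y)u(y)\,dy,\tag{10}$$

where, with $\rho$ and its derivatives evaluated at $m$,

$$j(x,y)=\Big[\frac\rho{h^2}+\frac{\Delta\rho}4-\frac{s(x)\cdot\nabla\rho}2-\rho\operatorname{div}s(x)\Big]G(z)+\big[\nabla\rho-\rho\,s(x)\big]\cdot\nabla G(z).$$

Since $|s|\le b$, we have $\pi(m)\le e^{b|z|/2}\min\{\pi(x),\pi(y)\}$. Hence

$$|j(x,y)|\le C\,\Gamma(z)\min\{\pi(x),\pi(y)\}.\tag{11}$$

The kernel of $\pi\nabla T$ obeys the same bound. By the Schur test, $J$ and $\nabla T$ are bounded on $L^2(\pi)$. So (10) holds for all $u\in L^2(\pi)$, and $Tu$ lies in the domain of $\mathcal L_\pi$. By elliptic regularity, $T$ also maps $L^2(\pi)$ continuously into $H^2_{\rm loc}$.

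**Symmetrization.** We have $J1=0$ because $T1=1$. Also $\int Ju\,d\pi=0$ for all $u$, because $\mathcal L_\pi1=0$. Thus both marginals of $j$ equal $h^{-2}\rho$, and

$$\mathcal D(u)=\frac12\iint(u(x)-u(y))^2j(x,y)\,dx\,dy .$$

We may replace $j$ by its symmetric part. The singular term $\nabla\rho(m)\cdot\nabla G(z)$ is antisymmetric and disappears. What remains is $\rho(m)G(z)(h^{-2}+\Omega)$, where

$$\Omega=\frac{\Delta\rho-(s(x)+s(y))\cdot\nabla\rho}{4\rho}-\frac{\operatorname{div}s(x)+\operatorname{div}s(y)}2-\frac{s(x)-s(y)}2\cdot\nabla\log G(z).$$

Let $\bar b=b\sqrt d$. By (A₁) and (3), $|\nabla\rho|\le\frac{65}{63}b\rho$ and $|\Delta\rho|\le\frac{65}{63}\bar b^2\rho$. So the first term is at most $\bar b^2$ in absolute value. Since $\nabla s=\nabla^2\pi/\pi-s\otimes s$, the second is at most $2\bar b^2$, and $|s(x)-s(y)|\le\min\{2b,2b^2|z|\}$. By (9), the third is at most $b/h+(d-1)b^2$. Therefore

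$$h^2|\Omega|\le4h^2\bar b^2+h\bar b=\eta^2+\eta/2\le\eta .$$

By Proposition 2, $\frac12\iint(u(x)-u(y))^2\rho(m)G(z)\,dx\,dy=\langle u,(I-T)u\rangle_\pi$. This proves (5). ∎

### A.3 Proof of Theorem 4 and Corollary 5

Let $f\in L^2(\pi)$, $f_t=e^{-t\mathcal L_\pi}f$ and $Q(t)=\langle f_t,Tf_t\rangle_\pi$. For $t>0$ we have $Q'=-2\mathcal D(f_t)$. By (5),

$$\frac d{dt}\big(e^{-2a_-t}Q\big)\le-2a_-e^{-2a_-t}\|f_t\|_\pi^2,\qquad\frac d{dt}\big(e^{-2a_+t}Q\big)\ge-2a_+e^{-2a_+t}\|f_t\|_\pi^2 .$$

The function $Q$ is bounded, so we can integrate over $(0,\infty)$. The spectral theorem gives

$$\int_0^\infty2ae^{-2at}\|f_t\|_\pi^2\,dt=\langle f,a(a+\mathcal L_\pi)^{-1}f\rangle_\pi ,$$

and (6) follows. The operator with kernel $\kappa-1$ vanishes on constants and equals $T$ on centered functions, so it is nonnegative.

Under (A₂), the spectrum of $\mathcal L_\pi$ on centered functions lies in $[\lambda,\infty)$. Then (5) and (6) yield

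$$\mathcal D(u)\ge a_-\langle u,\mathcal L_\pi(a_++\mathcal L_\pi)^{-1}u\rangle_\pi\ge\frac{a_-\lambda}{a_++\lambda}\mathrm{Var}_\pi(u),$$

which is (7).

For Corollary 5(i), the density of $(I+t\nabla\psi)_\#\pi$ relative to $\pi$ is $1+t\mathcal L_\pi\psi+O(t^2)$. For small $t$ it is smooth in $t$ and equals one outside a fixed compact set. The second derivative of $\mathcal F$ is therefore

$$\langle\mathcal L_\pi\psi,T\mathcal L_\pi\psi\rangle_\pi\ge\frac{a_-\lambda}{a_-+\lambda}\langle\psi,\mathcal L_\pi\psi\rangle_\pi\ge\lambda_h\|\nabla\psi\|_\pi^2 .$$

For (ii), center $f$ and apply the Cauchy–Schwarz inequality:

$$\langle f,u-1\rangle_\pi^2\le\big(\|f\|_\pi^2+a_-^{-1}\|\nabla f\|_\pi^2\big)\,\big\langle u-1,(I+\mathcal L_\pi/a_-)^{-1}(u-1)\big\rangle_\pi .$$

The last factor is at most $2\mathcal F(\mu)$ by (6), and $a_-^{-1}\le2h^2$. ∎

### A.4 Proof of Proposition 7

We prove this before Theorem 6, because it supplies the solutions used there.

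**Three estimates on $T$.** On the torus,

$$T(e^{\mathrm i\xi\cdot x})=\frac1{\pi(x)}\sum_\zeta\hat\rho(\zeta)\,g_0(\xi+\zeta/2)\,e^{\mathrm i(\xi+\zeta)\cdot x}.\tag{12}$$

Hence $T$ is a pseudodifferential operator of order $-2$, and $(1-\Delta)T-h^{-2}\theta$ has order $-1$. Since $\theta\le65/64$, interpolation gives

$$\|Tq\|_{H^{k+2}}\le2h^{-2}\|q\|_{H^k}+C_k\|q\|_{L^2}.\tag{13}$$

It will matter that the leading constant does not depend on $k$.

Operators of order zero are bounded on $H^d$ and on the Zygmund space $C_*^0\supset L^\infty$ (Taylor, 1991). The $l$-th Littlewood–Paley blocks of $\nabla Tq$ and $\nabla^2Tq$ are thus bounded by $C\min\{\|q\|_\infty,2^{-ld/2}\|q\|_{H^d}\}$. Summing gives the logarithmic estimate of Beale et al. (1984):

$$\|\nabla Tq\|_{W^{1,\infty}}\le C\|q\|_\infty\log\big(e+\|q\|_{H^d}/\|q\|_\infty\big).\tag{14}$$

Finally, write (10) as $J=-\alpha+S$, where $\alpha=h^{-2}\theta$ takes values in some $[\alpha_0,\alpha_1]\subset(0,\infty)$. Since $\Gamma\in L^{2d/(2d-1)}$ decays exponentially, (11) gives

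$$\|Sq\|_\infty\le C\|q\|_{L^{2d}}\le C\|q\|_\infty^{1-1/(2d)}\|q\|_{L^1(\pi)}^{1/(2d)}.\tag{15}$$

**The induction.** Put $t_i=i\tau$, $q_i=u_i-1$, $Q_i=\|q_i\|_\infty$ and $A_i=\|v_i\|_{W^{1,\infty}}$. Let $\tau\le1$, and let $c\in(0,\frac14]$ be a constant to be fixed in Step 3. Assume that

$$\tau A_i^2\le c\,e^{-2ct_i}\qquad\text{for all }i<n.\tag{16}$$

This is vacuous for $n=0$. We prove the same bound for $i=n$. Until $c$ is fixed, no constant depends on it.

By (16), $\tau A_i\le1/2$, so $\Phi_i=I+\tau v_i$ is a diffeomorphism. Thus $u_0,\dots,u_n$ are smooth and positive. The change of variables formula and the identity $\operatorname{div}_\pi v_i=-Jq_i$ give

$$\log u_{i+1}\circ\Phi_i=\log u_i+\tau(-\alpha q_i+Sq_i)+\tau^2E_i,\qquad|E_i|\le C(|v_i|^2+|\nabla v_i|^2).\tag{17}$$

In particular, $\tau|E_i|\le Cc\,e^{-2ct_i}$.

*Step 1: upper bound.* Suppose that $u_i\le U$, where $U\ge\max\{2,\sup u_0\}$. Since $\|q_i\|_{L^1(\pi)}\le2$, (15) gives $|Sq_i|+\tau|E_i|\le CU^{1-1/(2d)}$. Fix $U$ so large that this is at most $\alpha_0(U-1)$.

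Take $\tau$ so small that $\tau\alpha_1U\le1$ and $\tau U\le1/2$. Then $y\mapsto\log y-\tau\alpha(y-1)$ is increasing on $(0,U]$, and (17) gives $u_{i+1}\le U$. Hence $u_i\le U$ for all $i\le n$.

*Step 2: entropy decay.* Integrate (17) against $\nu_i$. By (7), and (13) with $k=0$,

$$\mathrm{KL}(\nu_{i+1}|\pi)\le\mathrm{KL}(\nu_i|\pi)-\tau(\lambda_h-CU\tau)\|q_i\|_\pi^2 .$$

Take $\tau$ with $CU\tau\le\lambda_h/4$. Since $\mathrm{KL}(\nu_i|\pi)\le\|q_i\|_\pi^2\le2U\,\mathrm{KL}(\nu_i|\pi)$, we obtain

$$\|q_i\|_\pi\le Ce^{-3\lambda_ht_i/8}\qquad(i\le n).\tag{18}$$

*Step 3: uniform decay.* By (15) and (18), $\|Sq_i\|_\infty\le Ce^{-c_1t_i}$ with $c_1=3\lambda_h/(16d)$. Let $\ell_i=\|\log u_i\|_\infty$. The ratio $q_i/\log u_i$ lies in $[e^{-\ell_i},U]$, so (17) implies

$$\ell_{i+1}\le(1-\tau\alpha_0e^{-\ell_i})\ell_i+C\tau\big(e^{-c_1t_i}+c\,e^{-2ct_i}\big).$$

Since $\sum_i\tau c\,e^{-2ct_i}\le1$, we get $\ell_i\le\bar\ell$ for a constant $\bar\ell$ independent of $c$. Now fix

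$$c=\min\{1/4,\ c_1/2,\ \alpha_0e^{-\bar\ell}/4\}.$$

Then $\ell_{i+1}\le(1-4c\tau)\ell_i+C\tau e^{-2ct_i}$. It follows that $Q_i\le U\ell_i\le Ce^{-2ct_i}$ for $i\le n$.

*Step 4: growth of Sobolev norms.* Fix $i<n$. For $0\le t\le\tau$, let $w=v_i\circ(I+tv_i)^{-1}$, and let $(1+q)\pi=(I+tv_i)_\#\nu_i$. Then

$$\partial_tw+w\cdot\nabla w=0,\qquad\partial_tq+w\cdot\nabla q+q\operatorname{div}_\pi w=-\operatorname{div}_\pi w .$$

With $B_i=A_i+Q_i$, we have $\|w\|_{W^{1,\infty}}+\|q\|_\infty\le CB_i$ and $\tau B_i\le1$. The Moser product and commutator inequalities (Majda and Bertozzi, 2002, Chapter 3) give

$$\frac d{dt}\|w\|_{H^{k+1}}\le C_kB_i\|w\|_{H^{k+1}},$$

$$\frac d{dt}\|q\|_{H^k}\le2\|w\|_{H^{k+1}}+C_kB_i\big(1+\|q\|_{H^k}+\|w\|_{H^{k+1}}\big).$$

Here we used $\|\operatorname{div}_\pi w\|_{H^k}\le2\|w\|_{H^{k+1}}+C_k\|w\|_{L^2}$. By (13), the initial value of $\|w\|_{H^{k+1}}$ is at most $2h^{-2}\|q_i\|_{H^k}+C_kQ_i$. Integrating over $[0,\tau]$ and using $Q_i\le U$, we find

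$$1+\|q_{i+1}\|_{H^k}\le\exp\big(\tau(4h^{-2}+C_kB_i)\big)\,\big(1+\|q_i\|_{H^k}\big).\tag{19}$$

*Step 5: closing the induction.* Let $y_i=\log(1+\|q_i\|_{H^d})$. The function $x\mapsto x\log(e+Y/x)$ is increasing. So (14) and Step 3 give

$$A_i\le Ce^{-2ct_i}(1+t_i+y_i)\qquad(i\le n).$$

By (19), $y_{i+1}\le(1+C\tau e^{-2ct_i})y_i+C\tau$. Hence $y_n\le C(1+t_n)$, and $A_n\le C_*e^{-ct_n}$ with $C_*$ independent of $n$ and $\tau$. For $\tau\le c/C_*^2$, this proves (16) at $i=n$.

All the estimates therefore hold for every $n$, and $\sum_i\tau B_i\le C$. By (19), $\|q_n\|_{H^K}\le C_Ke^{4t_n/h^2}$ for every $K$, with an exponent independent of $K$. Combine this with (18) through

$$\|q\|_{H^k}\le\|q\|_{L^2}^{1-k/K}\|q\|_{H^K}^{k/K}.$$

Since $3/8>1/3$, a large $K$ gives the stated decay. The two-sided bound on $u_n$ is $\ell_n\le\bar\ell$. ∎

### A.5 Proof of Theorem 6

**Every solution converges.** By Section A.2, $v\in L^2_{\rm loc}([0,\infty);H^1_{\rm loc})$, and both $v$ and $\operatorname{div}_\pi v=-Ju$ belong to $L^2_{\rm loc}([0,\infty);L^2(\pi))$. For $v\in H^1_{\rm loc}$ and $u\in L^2_{\rm loc}$, the commutator of $v\cdot\nabla$ with mollification, applied to $u$, tends to zero in $L^1_{\rm loc}$ (DiPerna and Lions, 1989, Lemma II.1). It is bounded by a constant times the product of the two local norms, which is integrable in time. Hence, for every $\beta\in C^1$ with $\beta(0)=0$ and $\beta'$ bounded,

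$$\partial_t\beta(u)+\operatorname{div}_\pi(\beta(u)v)=(u\beta'(u)-\beta(u))\,Ju .$$

Integrate against $\pi$ times a cutoff at radius $R$. The flux term is $O(1/R)$, because $u|v|$ is integrable. Letting $R\to\infty$ gives

$$\int\beta(u_t)\,d\pi-\int\beta(u_0)\,d\pi=\int_0^t\!\!\int(u\beta'(u)-\beta(u))\,Ju\,d\pi\,dt' .$$

Choose $\beta'(u)=1+\max\{-K,\min\{K,\log u\}\}$. Then $0\le u\beta'-\beta\le u$ and $|\beta(u)|\le C(1+u\log_+u)$, and $\beta$ is bounded below uniformly in $K$. As $K\to\infty$, we have $\beta(u)\to u\log u$ and $u\beta'-\beta\to u$. Fatou's lemma shows that $H(t):=\mathrm{KL}(\mu_t|\pi)$ is finite. Dominated convergence then gives

$$H(t)=H(0)-\int_0^t\mathcal D(u_{t'})\,dt'.\tag{20}$$

Jensen's inequality gives $\mathrm{Var}_\pi(u_t)\ge e^{H(t)}-1$. By (7), $H'\le-\lambda_h(e^H-1)$ almost everywhere. Therefore $H(t)\le e^{-\lambda_ht}H(0)$ and $1-e^{-H(t)}\le e^{-\lambda_ht}$. The second bound gives $H(t)\le e^{H(t)}-1\le(e^{\lambda_ht}-1)^{-1}$.

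**Existence for smooth positive data on a torus.** Interpolate the scheme (8) as in Step 4 of Section A.4. The resulting curves are bounded and Lipschitz in time in every $H^k$, uniformly in $\tau$. Their velocities equal $-\nabla Tu_t+O(\tau)$. By the Arzelà–Ascoli theorem, a subsequence converges as $\tau\to0$ to a smooth solution. Along it, $\frac d{dt}\mathcal F=-\int|v|^2d\mu$. Together with (7), (20) and $0\le2\mathcal F\le\chi^2$, this gives

$$\sup_tH(t)+\lambda_h\int_0^\infty\|u_t-1\|_\pi^2\,dt+\int_0^\infty\!\!\int|v_t|^2d\mu_t\,dt\le3\chi^2(\mu_0|\pi).\tag{21}$$

**Existence on $\mathbb R^d$.** Let $\pi^R=\sum_{k\in\mathbb Z^d}\pi(\cdot+Rk)$, a density on the torus of side $R$. The bounds in (A₁) are linear in $\pi$, so $\pi^R$ satisfies them with the same constants. It satisfies (A₂) with the same $\lambda$, by testing with periodic functions. The difference $\pi^R-\pi$ obeys the same derivative bounds and tends to zero in $L^1_{\rm loc}$, hence in $C^\infty_{\rm loc}$.

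Periodizing $\mu_0$ and $\pi$ does not increase their $\chi^2$ divergence. Approximate the resulting relative density within $1/R$ in $L^2(\pi^R)$ by a smooth positive one. Let $\mu^R_t=u_t^R\pi^R$ be a corresponding smooth solution, viewed as a periodic function on $\mathbb R^d$. It satisfies (21) uniformly in $R$.

By (21), the maps $t\mapsto\int f\,d\mu_t^R$ are uniformly $\frac12$-Hölder for each $f\in C_c^1$. Along a subsequence, $\mu_t^R\to\mu_t$ vaguely for every $t$. The entropy bound gives uniform integrability and prevents loss of mass, so $\mu_t=u_t\pi$ is a probability measure. Also $u^R\rightharpoonup u$ in $L^2_{\rm loc}$, and $u\in L^2_{\rm loc}([0,\infty);L^2(\pi))$ by lower semicontinuity.

It remains to show that $v^R\to-\nabla Tu$ strongly in $L^2_{\rm loc}$. The kernel that maps $u^R$ to $v^R$ is bounded by $C\,\Gamma(z)$, and it converges locally uniformly off the diagonal. Split it smoothly into three parts, for a small $r>0$.

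- The part $|z|\lesssim r$ contributes $o(1)$ as $r\to0$, uniformly in $R$, by Young's inequality.
- The same holds for the part $|z|\gtrsim1/r$. Indeed, $\pi^R(y)\ge\pi(0)e^{-b|y|}$ gives $\|u^R\|_{L^2((0,t)\times B(y,1))}\le C_te^{b|y|/2}$, while $\Gamma(z)=O(e^{-3b|z|})$.
- The contribution of the remaining part converges pointwise and locally boundedly, by vague convergence.

We can thus pass to the limit in $u^R\pi^Rv^R$, which yields a solution. For rough data on a fixed torus, the same argument applies with only the initial density approximated. ∎

### A.6 Proof of Theorem 8

Let $K_\varepsilon\sigma=\int\kappa_\varepsilon(\cdot,y)\,d\sigma(y)$, so that $K_0\nu=T(\nu/\pi)$. Define dual Hilbert spaces $\mathcal H_-$ and $\mathcal H_+$ by

$$|\sigma|_-^2=\sum_\xi g_\varepsilon(\xi)|\hat\sigma(\xi)|^2,\qquad|\psi|_+^2=\sum_\xi\frac{|\hat\psi(\xi)|^2}{g_\varepsilon(\xi)}\asymp\|\psi\|_{H^1}^2+\varepsilon^{2p}\|\psi\|_{H^{p+1}}^2 .$$

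For $\varepsilon>0$, finite measures belong to $\mathcal H_-$.

**Lemma 10.** There are $\varepsilon_0>0$ and an integer $k_0$ such that the following hold uniformly for $\varepsilon\le\varepsilon_0$.

(a) The map $K_\varepsilon:\mathcal H_-\to\mathcal H_+$ is an isomorphism, and $\|\sigma\|_\varepsilon\asymp|\sigma|_-\asymp|K_\varepsilon\sigma|_+$.

(b) $\|(K_\varepsilon-K_0)\nu\|_{H^k}\le C_k\varepsilon^{2p}\|\nu\|_{H^{k+2p}}$ for every $k$.

(c) If $v$ is smooth, $a=\|v\|_{C^{k_0}}$ and $\tau a\le1/4$, then $\|(I+\tau v)_\#\sigma\|_\varepsilon^2\le e^{C\tau a}\|\sigma\|_\varepsilon^2$.

*Proof.* As in (12), $K_\varepsilon=\pi^{-1}P_\varepsilon\pi^{-1}$, where $P_\varepsilon$ sends frequency $\xi$ to $\xi+\zeta$ with coefficient $\hat\rho(\zeta)g_\varepsilon(\xi+\zeta/2)$. Uniformly for $\varepsilon\le1$, we have $|\nabla\log g_\varepsilon(\xi)|\le C/\langle\xi\rangle$, and

$$g_\varepsilon(\xi+\zeta)\le C\langle\zeta\rangle^{2p+2}g_\varepsilon(\xi),\qquad|g_\varepsilon(\xi+\zeta)-g_\varepsilon(\xi)|\le C\langle\zeta\rangle^{2p+4}\frac{g_\varepsilon(\xi)}{\langle\xi\rangle}.\tag{22}$$

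By the first bound, multiplication by a smooth function is uniformly bounded on $\mathcal H_\pm$. Likewise, an operator with coefficients bounded by $e(\zeta)g_\varepsilon(\xi)$ maps $\mathcal H_-$ to $\mathcal H_+$ with norm at most $C\sum_\zeta\langle\zeta\rangle^{p+1}e(\zeta)$. In particular, $K_\varepsilon$ is bounded. The same argument proves (b), since $|g_\varepsilon-g_0|\le|\varepsilon\xi|^{2p}$.

For coercivity, (6) gives $\langle f,P_0f\rangle\ge c\|f\|_{H^{-1}}^2$. Let $M$ be the Fourier multiplier $M(\xi)=(1+|\varepsilon\xi|^{2p})^{-1/2}$. Then $\langle f,MP_0Mf\rangle\ge c|f|_-^2$. The coefficients of $P_\varepsilon-MP_0M$ are

$$\hat\rho(\zeta)\,g_0(\xi+\zeta/2)\,\big[M(\xi+\zeta/2)^2-M(\xi)M(\xi+\zeta)\big].$$

Since $|\nabla\log M|\le p\varepsilon$, they are bounded by $C\varepsilon\langle\zeta\rangle^{2p+3}|\hat\rho(\zeta)|g_\varepsilon(\xi)$. So $P_\varepsilon$ and $K_\varepsilon$ are coercive for small $\varepsilon$. The Lax–Milgram theorem gives (a).

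For (c), it suffices by density to take $\sigma$ smooth. Let $\sigma_t=(I+tv)_\#\sigma$ and $w=v\circ(I+tv)^{-1}$, so that $\|w\|_{C^{k_0}}\le Ca$. Then

$$\frac d{dt}\|\sigma_t\|_\varepsilon^2=2\langle\sigma_t,w\cdot\nabla K_\varepsilon\sigma_t\rangle=\big\langle\sigma_t,\,[w\cdot\nabla,K_\varepsilon]\sigma_t-K_\varepsilon(\sigma_t\operatorname{div}w)\big\rangle .$$

The commutator $[w\cdot\nabla,\pi^{-1}]$ is a multiplication operator, so only $[w\cdot\nabla,P_\varepsilon]$ needs an estimate. It sends $\xi$ to $\xi+\zeta+\zeta'$ with coefficient

$$\mathrm i\,\hat\rho(\zeta)\,\hat w(\zeta')\cdot\big[(\xi+\zeta)\,g_\varepsilon(\xi+\zeta/2)-\xi\,g_\varepsilon(\xi+\zeta'+\zeta/2)\big].$$

By (22), the bracket is at most $C(\langle\zeta\rangle\langle\zeta'\rangle)^{2p+4}g_\varepsilon(\xi)$ in norm. For $k_0$ large, the time derivative is therefore at most $Ca\|\sigma_t\|_\varepsilon^2$. Grönwall's lemma concludes. ∎

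We also need estimates at scale $\varepsilon$. Since $p>d/2+1$, the rescaled Sobolev inequality gives, for $l=1,2$,

$$\sup_{B(x,\varepsilon)}|\nabla^l\psi|^2\le C\varepsilon^{2-2l-d}\int_{B(x,2\varepsilon)}\big(|\nabla\psi|^2+\varepsilon^{2p}|\nabla^{p+1}\psi|^2\big).\tag{23}$$

Call a probability measure $\mu$ *spread* if $\|\mu-\nu\|_\varepsilon\le2\varepsilon^{1+d/2}$ for some $\nu\in\{\pi,\nu_0,\nu_1,\dots\}$. These densities are uniformly bounded by Proposition 7. A bump function at scale $\varepsilon$ has $\mathcal H_+$ norm $O(\varepsilon^{d/2-1})$. Testing against it shows that a spread measure satisfies $\mu(B(x,2\varepsilon))\le C\varepsilon^d$ for all $x$. By (23) and Fubini's theorem, it then satisfies

$$\int\sup_{B(x,\varepsilon)}|\nabla\psi|^2\,d\mu(x)\le C|\psi|_+^2.\tag{24}$$

This bound is what permits a step size independent of $N$.

**Lemma 11.** There is $\tau_1>0$, independent of $\varepsilon$, with the following property. Let $\mu$ be spread, and let $\nu\in\mathcal H_-$ satisfy $\|\mu-\nu\|_\varepsilon\le\varepsilon^{1+d/2}$. Let $v$ be smooth, and put $a=\|v\|_{C^{k_0}}$ and $e=-\nabla K_\varepsilon\nu-v$. If $\|e\|_\infty\le\varepsilon$, $\tau\le\tau_1$ and $\tau a\le1/4$, then

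$$\big\|(I-\tau\nabla K_\varepsilon\mu)_\#\mu-(I+\tau v)_\#\nu\big\|_\varepsilon^2\le \exp(C\tau a)\,\big(\|\mu-\nu\|_\varepsilon^2+\tau\|e\|_\infty^2\big).$$

*Proof.* Let $\sigma=\mu-\nu$ and $\varphi=K_\varepsilon\sigma$. By Lemma 10(a) and (23), $\|\nabla\varphi\|_\infty\le C\varepsilon$ and $\|\nabla^2\varphi\|_\infty\le C$. The velocity of $\mu$ is $v+f$, where $f=e-\nabla\varphi$.

Let $\Phi=I+\tau v$, and define $\tilde f$ by $\Phi(x+\tau\tilde f(x))=\Phi(x)+\tau f(x)$. Then

$$|\tilde f-f|\le\tau a|\tilde f|\le|\tilde f|/4.$$

In particular, $\tau|\tilde f|\le\varepsilon$ if $\tau_1$ is small. The difference to be estimated equals $\Phi_\#(\sigma+\sigma')$, where $\sigma'=(I+\tau\tilde f)_\#\mu-\mu$. By Lemma 10(c), it suffices to bound

$$\|\sigma+\sigma'\|_\varepsilon^2=\|\sigma\|_\varepsilon^2+2\int\varphi\,d\sigma'+\|\sigma'\|_\varepsilon^2 .$$

By (24), $|\int\psi\,d\sigma'|\le C\tau\|\tilde f\|_{L^2(\mu)}|\psi|_+$ for every $\psi\in\mathcal H_+$. Hence $\|\sigma'\|_\varepsilon\le C\tau\|\tilde f\|_{L^2(\mu)}$. Moreover,

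$$2\nabla\varphi\cdot\tilde f=2e\cdot\tilde f-2f\cdot\tilde f\le|e|^2-\tfrac12|\tilde f|^2 .$$

Taylor's formula for $\varphi$ now gives

$$\|\sigma+\sigma'\|_\varepsilon^2\le\|\sigma\|_\varepsilon^2+\tau\|e\|_\infty^2-\tau\big(\tfrac12-C\tau\big)\|\tilde f\|_{L^2(\mu)}^2 .$$

The last term is nonpositive for small $\tau_1$. ∎

*Proof of Theorem 8.* Let $n_*=\lceil1/(\tau\varepsilon)\rceil$. We treat the ranges $n\le n_*$ and $n\ge n_*$ separately.

By Proposition 7, the numbers $a_n=\|v_n\|_{C^{k_0}}$ are bounded and $\sum_n\tau a_n\le C$. By Lemma 10(b), the errors $e_n=-\nabla(K_\varepsilon-K_0)\nu_n$ satisfy $\|e_n\|_\infty\le C\varepsilon^{2p}\le\varepsilon$. Apply Lemma 11 with $(\nu,v)=(\nu_n,v_n)$. As long as the previous distances are at most $\varepsilon^{1+d/2}$, it gives

$$\|\mu_n-\nu_n\|_\varepsilon^2\le C\big(\|\mu_0-\nu_0\|_\varepsilon^2+n\tau\varepsilon^{4p}\big)\le C\delta^2\qquad(n\le n_*).$$

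For small $c_0$, the right side is at most $\varepsilon^{2+d}$. By induction, the bound holds up to $n_*$.

For later times, let $\pi_\varepsilon=K_\varepsilon^{-1}1\in\mathcal H_-$. Since $K_0\pi=1$, Lemma 10 gives

$$\|\pi_\varepsilon-\pi\|_\varepsilon\le C|(K_0-K_\varepsilon)\pi|_+\le C\varepsilon^{2p}.$$

For $n\ge n_*$, Proposition 7 gives $\|\nu_n-\pi\|_\varepsilon\le Ce^{-\lambda_h/(3\varepsilon)}\le C\varepsilon^{2p}$. Thus $\|\mu_{n_*}-\pi_\varepsilon\|_\varepsilon\le C\delta\le\varepsilon^{1+d/2}$, after decreasing $c_0$.

Any probability measure this close to $\pi_\varepsilon$ is spread, by comparison with $\pi$. Apply Lemma 11 with $\nu=\pi_\varepsilon$ and $v=e=0$. By induction, $\|\mu_n-\pi_\varepsilon\|_\varepsilon$ is nonincreasing for $n\ge n_*$. The triangle inequality concludes. ∎

### A.7 Proof of Theorem 9

Let $r=N^{-1/d}=\varepsilon^2$, and take $\nu_0$ uniform. The Fourier coefficients of $\mu_0-\nu_0$ have modulus one on the nonzero points of the lattice dual to the grid, and vanish elsewhere. Hence

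$$|\mu_0-\nu_0|_-^2\le Cr^2(r/\varepsilon)^{2p}=Cr^{p+2}.$$

Since $p\ge3$, we have $\delta\le C\varepsilon^{p+2}$. So Theorem 8 applies for large $N$, and $\sigma_n=\mu_n-\nu_n$ satisfies $|\sigma_n|_-^2\le Cr^{p+2}$ for every $n$.

For $|\xi|\le1/r$ we have $g_\varepsilon(\xi)\ge c\langle\xi\rangle^{-p-2}$ and $r\langle\xi\rangle\le2$. It follows that

$$\sum_{|\xi|\le1/r}\langle\xi\rangle^{-2\gamma}|\hat\sigma_n(\xi)|^2\le Cr^{2\gamma}\qquad(0\le\gamma\le1+p/2).\tag{25}$$

Fix a Schwartz probability density $\phi$ whose Fourier transform is nonnegative and supported in the unit ball. Let $\phi_r$ be the periodization of $r^{-d}\phi(\cdot/r)$.

**Wasserstein distance.** We use the inequality $W_2(\mu,\nu)\le2(\inf\nu)^{-1/2}\|\mu-\nu\|_{\dot H^{-1}}$ of Peyre (2018). Together with (25) for $\gamma=1$ and the lower bound on $\nu_n$, it gives $W_2(\mu_n*\phi_r,\nu_n*\phi_r)\le Cr$. Convolution with $\phi_r$ moves a measure by at most $Cr$ in $W_2$, so $W_2(\mu_n,\nu_n)\le Cr$. The same inequality and Proposition 7 give $W_2(\nu_n,\pi)\le Ce^{-\lambda_h\tau n/3}$.

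**Quadrature error.** For any frequency $\xi_0$, positivity of $\mu_n$ and $\phi_r$ gives

$$\sum_\xi\hat\phi(r(\xi-\xi_0))|\hat\mu_n(\xi)|^2\le\iint\phi_r(x-y)\,d\mu_n(x)\,d\mu_n(y)=\sum_\xi\hat\phi(r\xi)|\hat\mu_n(\xi)|^2\le C .$$

The last bound uses (25) with $\gamma=0$, and $\|\nu_n\|_{L^2}\le C$. So the sum of $|\hat\sigma_n|^2$ over any ball of radius $1/r$ is bounded. Covering dyadic shells by such balls gives, for $\gamma>d/2$,

$$\sum_{|\xi|>1/r}\langle\xi\rangle^{-2\gamma}|\hat\sigma_n(\xi)|^2\le Cr^{2\gamma}\sum_{l\ge0}2^{l(d-2\gamma)}\le C_\gamma r^{2\gamma}.$$

With (25), this yields $\|\mu_n-\nu_n\|_{H^{-\gamma}}\le C_\gamma N^{-\gamma/d}$. Proposition 7 bounds $\|\nu_n-\pi\|_{H^{-\gamma}}$ by $Ce^{-\lambda_h\tau n/3}$, and duality finishes the proof. ∎
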